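# Blind Recovery of an Unknown Number of Users: Exact Regularization Thresholds for the Constant Modulus Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract—** A grant-free receiver may run more blind demixers than there are active users. We ask how heavily the correlation between demixer outputs must be penalized so that the constant modulus algorithm (CMA) recovers every user exactly once. We consider noiseless channels of full column rank and independent circular sources of negative kurtosis. When there are spare demixers, the mean cost has no non-separating local minimum, for every choice of such sources, if and only if the weight is at least 1. The spare outputs then vanish, which reveals the number of users. With at least two demixers and none spare, the exact threshold is 3/11. Neither threshold depends on the system size. For finite constellations, the positive results extend to sufficiently many samples, with non-explicit constants, and to small-step gradient descent from almost every initial point.

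**Index Terms—** Constant modulus algorithm, grant-free access, source enumeration, nonconvex optimization.

## I. INTRODUCTION

In grant-free access, devices transmit without announcing themselves. The CMA [2] is attractive in this setting because it needs no pilots. To recover several users at once, one adds the CM costs of several demixers and penalizes the correlations of their outputs [3], [4].

Feres and Ding [1] study this joint cost with weight $\gamma=1$ and analyze it near a solution. They also state, without proof, that the number $L$ of users need not be known: among $J>L$ demixers, $L$ recover signals and the others recover only noise. This is not evident. The CM cost pushes every output towards nonzero power, so a spare demixer could copy a user or settle on a mixture. We ask for which weights the statement is true.

Stationary points and weight selection for correlation-penalized CMA were studied in [3]–[6], and by computer algebra in [7]. The global convergence result [8] invoked in [1] uses a fourth-order penalty. To our knowledge, these works neither determine the exact weight for arbitrary system sizes nor show that spare outputs vanish.

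The closest result in arbitrary dimension concerns a hard constraint. Zhai *et al.* [9] conjectured that signed permutations are the only local maximizers of the entrywise $\ell_4$ norm on the real orthogonal group. Boumal [10] and Jin [11] proved this. We borrow from Jin's proof the idea of perturbing around a largest entry. Here, however, the matrix is complex and rectangular, its rows have unequal weights, and its columns may be dependent or zero. Exact penalty theory [12] applies to modified costs with sufficiently large weights, and does not locate a threshold.

We show that the weight chosen in [1] is precisely the smallest one that handles spare demixers for all constellations. Without spare demixers it can be lowered to 3/11, and no further.

Section II gives the model, Section III presents the results, and Section IV concludes. The main estimates are in the appendices.

*Notations:* $e_j$ is a standard basis vector, $(\cdot)^{\mathsf H}$ is the conjugate transpose, and $\|\cdot\|_F$ is the Frobenius norm. The operator $\operatorname{ddiag}$ keeps the diagonal of a matrix.

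## II. SYSTEM MODEL

### A. Multiple Signal Recovery

The receiver observes $\mathbf x_k=\mathbf H\mathbf s_k$ for $k=1,\dots,K$, where $\mathbf H\in\mathbb C^{M\times L}$ has full column rank. We call the sources *admissible* if they are independent and

$$\mathbb E s_l=\mathbb E s_l^2=0,\qquad \mathbb E|s_l|^2=1,\qquad \kappa_l:=2-\mathbb E|s_l|^4\in(0,1].$$

This includes every mix of square QAM constellations, with unequal powers absorbed in $\mathbf H$. Every value in $(0,1]$ occurs, for example for a rescaled QPSK symbol sent with probability $1/(2-\kappa_l)$.

Let $\mathbf R_{\mathbf x}$ be the sample covariance, and let $R,\gamma>0$. The cost of [1, Eq. (8)] is

$$g=\sum_{j=1}^J\frac1{2K}\sum_{k=1}^K\big(|\mathbf w_j^{\mathsf H}\mathbf x_k|^2-R\big)^2+\gamma\sum_{j=1}^J\sum_{i\ne j}|\mathbf w_i^{\mathsf H}\mathbf R_{\mathbf x}\mathbf w_j|^2. \tag{1}$$

It depends only on $Q=\mathbf H^{\mathsf H}[\mathbf w_1\cdots\mathbf w_J]$, which ranges over $\mathbb C^{L\times J}$. Put $G=Q^{\mathsf H}Q$ and $p=1-\gamma$. Replacing sample averages by expectations gives, up to a constant, the mean cost

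$$F(Q)=\gamma\|G\|_F^2+p\sum_jG_{jj}^2-R\operatorname{tr}G-\frac12\sum_{l,j}\kappa_l|Q_{lj}|^4 . \tag{2}$$

Its quartic part is at least $\frac12\sum_jG_{jj}^2$, so $F$ is coercive.

### B. Separators

A nonzero entry of $Q$ is *isolated* if the rest of its row and column vanish. We call $Q$ a *separator* if it has exactly $\min(J,L)$ nonzero entries, all isolated and satisfying $|Q_{lj}|^2=R/(2-\kappa_l)$.

A *second-order point* is a stationary point with positive semidefinite Hessian. Every local minimizer is one.

## III. THEORETICAL ANALYSIS

### A. Recovery with Spare Demixers

**Theorem 1.** *Let $J>L\ge1$.*

*(a) If $\gamma\ge1$, then for all admissible sources the second-order points of $F$ are exactly the separators. All of them are global minimizers.*

*(b) If $\gamma\le1-\frac12\min_l\kappa_l$, then some global minimizer is not a separator.*

*Hence all local minimizers are separators, for all admissible sources, if and only if $\gamma\ge1$.*

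The proof of (a) has three steps.

1) **Bounding the imbalance between demixers.** Two perturbations control how much their norms can differ.

2) **Finding an isolated entry.** Starting from one of the two entries identified in Step 1, we climb to an entry that dominates its row and column. A third perturbation there has negative curvature unless $Q$ has an isolated entry.

3) **Removing that entry and repeating.**

The first two steps give the following lemma.

**Lemma 1.** *Let $\gamma\ge1$, with $J,L$ arbitrary. Every nonzero second-order point has an isolated entry.*

*Proof.* See Appendix B. ∎

*Proof of Theorem 1.* Stationarity gives an isolated entry the required modulus. Deleting its row and column leaves a second-order point of the smaller problem. We repeat this until the remaining matrix is empty or zero. A nonempty zero matrix has negative definite Hessian, so $Q$ is a separator. A global minimizer exists and all separators have equal cost, which proves (a).

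For (b), source $l$ contributes $-R^2/(4-2\kappa_l)$ to the cost of a separator. Two equal demixers on that source can instead contribute $-R^2/(2-\kappa_l+2\gamma)$. This is no larger when $\gamma\le1-\kappa_l/2$. ∎

### B. Recovery without Spare Demixers

**Theorem 2.** *Let $2\le J\le L$.*

*(a) If $\gamma\ge3/11$, then for all admissible sources every second-order point of $F$ is a separator.*

*(b) If $\gamma<3/11$, then for some admissible sources $F$ has a local minimizer that is not a separator.*

Part (a) follows by the same deletion argument, using Lemma 1 or Lemma 2. Part (b) follows from Lemma 3.

**Lemma 2.** *Let $1\le J\le L$ and $3/11\le\gamma<1$. Every second-order point has an isolated entry.*

*Proof.* See Appendix C. ∎

**Lemma 3.** *Let $2\le J\le L$ and $\gamma<3/11$. For some admissible sources, there is a local minimizer at which one source dominates two demixers.*

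*Proof.* See Appendix D. ∎

The gradient printed in [1, Eq. (17)] corresponds to half the weight in (1). Taken literally, it therefore implements $\gamma=1/2$. That weight suffices when $J\le L$. With spare demixers, it falls under Theorem 1(b) for every admissible constellation.

### C. Finite Samples and Gradient Descent

**Corollary 3.** *Let $\gamma\ge1$, or let $\gamma\ge3/11$ and $J\le L$. Suppose the $\mathbf s_k$ are i.i.d. and admissible, with finite constellations. For every $\varepsilon>0$ there are $C,c>0$, independent of $\mathbf H$ and $K$, such that the following hold with probability at least $1-Ce^{-cK}$.*

*(a) Every second-order point $Q$ of $g$ is within $\varepsilon$ of a separator and has exactly $\min(J,L)$ nonzero columns.*

*(b) For any bounded set of initial points and any sufficiently small constant stepsize, gradient descent on (1) converges to such a point from almost every initial point in that set.*

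*Proof.* Suppose quartic polynomials converge coefficientwise to $F$. Their stationary points are eventually uniformly bounded, and limits of their second-order points are second-order points of $F$. The first claim in (a) thus holds whenever finitely many sample moments are close enough to their means. Hoeffding's inequality gives the probability.

Let $\hat S$ be the sample covariance of the sources. Pairing the stationarity equation of column $q_j$ with $q_j$ gives

$$\frac1K\sum_k|\mathbf s_k^{\mathsf H}q_j|^4+q_j^{\mathsf H}\Big(2\gamma\sum_{i\ne j}\hat Sq_iq_i^{\mathsf H}\hat S-R\hat S\Big)q_j=0 .$$

For a spare column, the matrix in parentheses is close to $\operatorname{diag}\big(2\gamma R/(2-\kappa_l)-R\big)\succ0$, after shrinking the tolerances if necessary. Hence $q_j=0$.

In the variable $(\mathbf H^{\mathsf H}\mathbf H)^{-1/2}Q$, the iteration is gradient descent on a coercive polynomial. Small steps give bounded iterates with sufficient decrease, and such iterates converge for analytic costs [13]. For a $C^2$ cost with $\ell$-Lipschitz gradient and stepsize below $1/\ell$, only a null set of initial points converges to a stationary point with a negative Hessian eigenvalue [14]. This applies after modifying the cost outside a ball containing the iterates. ∎

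## IV. CONCLUSION

Uniformly over admissible sources, the exact regularization threshold is 3/11 without spare demixers and 1 with them. From weight 1 upwards, the noiseless cost both separates and counts the users.

The threshold for one fixed constellation remains open. With spare demixers, Theorem 1 places it in $[1-\kappa/2,\,1]$. We have not treated additive noise, explicit sample sizes, or the normalized stepsize of [1].

## APPENDIX A: TECHNICAL IDENTITIES

Call $a_{lj}=\kappa_l|Q_{lj}|^2$ the *size* of an entry. Put $C_{lj}=a_{lj}Q_{lj}$ and

$$\Lambda=2\gamma G+2p\operatorname{ddiag}G-RI.$$

Stationarity means $Q\Lambda=C$. With $\dot G=Q^{\mathsf H}X+X^{\mathsf H}Q$, the quadratic term of $F(Q+X)$ is

$$\mathcal H=\operatorname{tr}(X\Lambda X^{\mathsf H})+\gamma\|\dot G\|_F^2+p\|\operatorname{ddiag}\dot G\|_F^2-\sum_{l,j}\kappa_l\big(2\operatorname{Re}(\bar Q_{lj}X_{lj})^2+|Q_{lj}X_{lj}|^2\big). \tag{3}$$

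For a nonzero column, let $\bar a_j=\sum_la_{lj}|Q_{lj}|^2/G_{jj}$. The diagonal of $G\Lambda=Q^{\mathsf H}C$ gives

$$\Lambda_{jj}+\frac{2\gamma}{G_{jj}}\sum_{i\ne j}|G_{ij}|^2=\bar a_j\le\max_la_{lj}. \tag{4}$$

A *pivot* is a nonzero entry of largest size in its column. We normalize a pivot as follows. Permute it to position $(1,1)$, and use column phases to make the first row nonnegative. Rescale $Q$ and $R$ so that $Q_{11}=1$. Finally, divide $F$, $\Lambda$, $C$, $\mathcal H$ and all sizes by $\kappa_1$. Set

$$\iota=\kappa_1/2\le\tfrac12,\qquad \lambda=\gamma/\iota,\qquad \epsilon=p/\lambda .$$

Then $1/\lambda=\iota+\epsilon$, $a_{11}=1$, and $|Q_{lj}|^2\ge2\iota a_{lj}$.

We use the following quantities. From now on, unmarked sums run over $j\ge2$.

- *Row:* $r=Q^{\mathsf H}e_1$, $\rho_j=r_j^2$, $y=\sum\rho_j$, $B=\sum\rho_j^2$, $s=1+y$, $\beta=1+B$.
- *Column:* $q=Qe_1-e_1$, $c=Ce_1-e_1$, $x=\|q\|^2$, $d=1+x$, $A=q^{\mathsf H}c\in[0,x]$.
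- *Multiplier:* $\Lambda e_1=\sigma e_1+m$ with $m_1=0$, $E=\|m\|^2/\lambda$, $D_j=\Lambda_{jj}-\sigma$, $S=\sum\rho_jD_j$.
- *Derived:* $t=1-\sigma$, $\tau=t/\lambda$, $\Omega=x+\tau$, $\omega=1+\Omega$. By (4), $t\ge0$.

The definition of $\Lambda$ and stationarity give

$$G=dI+(\Lambda-\sigma I)/\lambda-\epsilon\operatorname{diag}(D_j), \tag{5}$$

$$(\Lambda r)_j=\rho_jr_j,\qquad r^{\mathsf T}m=t,\qquad E=t+A-x\sigma . \tag{6}$$

Since $G\succeq rr^{\mathsf T}$, evaluating (5) at $r$ yields

$$\lambda s(y-\Omega)\le B-y-pS. \tag{7}$$

For real $\theta$, consider the direction

$$X=e_1v^{\mathsf H}-qr^{\mathsf T},\qquad v=Q^{\mathsf H}q+h,\qquad h=\theta(te_1-m),$$

where $Q^{\mathsf H}q=de_1+m/\lambda-r$. Then $\dot G=rh^{\mathsf H}+hr^{\mathsf T}$ and $r^{\mathsf T}h=0$. Thus $\|\dot G\|_F^2=2s\theta^2\lambda(t\tau+E)$. Keeping only the first row and column in the last sum of (3) gives

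$$\mathcal H\le v^{\mathsf H}\Lambda v+x\beta+\frac{\gamma\|\dot G\|_F^2+p\|\operatorname{ddiag}\dot G\|_F^2}{2\iota}-3A-3\sum_{j\ge1}\rho_j(\operatorname{Re}v_j)^2. \tag{8}$$

## APPENDIX B: PROOF OF LEMMA 1

Suppose $Q\ne0$ is a second-order point with no isolated entry. Let $\vartheta=1-1/\gamma\in[0,1)$ and $\Psi_{lj}=a_{lj}+(\gamma-1)\Lambda_{jj}$.

At any pivot, take $\theta=1/\lambda$. Then $v=\omega e_1-r$ and $\dot G_{11}=2\tau$. Also $v^{\mathsf H}\Lambda v=\Omega^2-t\omega^2+B$ and $t\tau+E=t\omega-x+A$. Hence (8) and (7) become

$$\mathcal H\le-2\Omega^2+(x-2)B-2A-y(x-A)-2\vartheta t\tau+t\omega(y-\Omega), \tag{9}$$

$$\lambda s(y-\Omega)\le\sum\rho_j(\Psi_{1j}-\Psi_{11}),\qquad \Psi_{11}=\gamma(1-\vartheta t). \tag{10}$$

If $y\le\Omega$, then $\Omega>0$ because the pivot is not isolated, and (9) gives $2\Omega^2\le xB\le\Omega B$. Therefore

$$y\le\Omega\ \Longrightarrow\ B\ge2y>0. \tag{11}$$

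**The entry of largest $\Psi$.** Choose a nonzero entry maximizing $\Psi$, and let $a'$ be its size. It is a pivot, and (10) gives $y\le\Omega$. By (11), its row contains an entry of size at least $2a'$. By (4), $\Psi_{lj}\le\gamma a'$ at every nonzero entry.

**The lightest column.** In this paragraph we use the original scaling. Relabel a nonzero column of least norm as column 1. Let $a_0$ be its largest size, and put

$$N=-\Lambda_{11},\qquad \bar a=\bar a_1,\qquad d_0=G_{11},\qquad \tau_0=(\bar a+N)/(2\gamma).$$

Take $X=Qe_1v^{\mathsf H}$, where

$$v=(d_0+\tau_0)e_1-Ge_1=(\bar aI-\Lambda)e_1/(2\gamma).$$

By (4), $v\perp Ge_1$, $\|Ge_1\|^2=d_0(d_0+\tau_0)$ and $\|v\|^2=\tau_0(d_0+\tau_0)$. The vector $v$ is supported on nonzero columns, so minimality of $d_0$ gives

$$v^{\mathsf H}\Lambda v\le2\gamma\|Qv\|^2-(2\gamma d_0+N)\|v\|^2 .$$

Stationarity gives $4\gamma^2\|Qv\|^2=\sum_l(a_{l1}-\bar a)^2|Q_{l1}|^2\le d_0\bar a(a_0-\bar a)$. Since $\dot G_{11}=2d_0\tau_0$, (3) yields

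$$\begin{aligned}0\le\mathcal H&\le2\gamma d_0\|Qv\|^2+d_0\bar a\|v\|^2-4(\gamma-1)d_0^2\tau_0^2-3d_0\bar a\tau_0^2\\&\le\frac{d_0^2}{2\gamma}\big[\bar a(a_0+N)-2\vartheta(\bar a+N)^2\big].\end{aligned}$$

If $N>0$, then $\bar a(a_0+N)\le a_0(\bar a+N)$, and so

$$2\vartheta(\bar a+N)\le a_0. \tag{12}$$

Moreover, $\Lambda_{jj}=2G_{jj}-R\ge-N$ for every nonzero column.

**Climbing.** Let $\delta=\max(a',\vartheta N)$. If $\delta=a'$, start at the entry of largest $\Psi$ and move within its row to an entry of size at least $2\delta$. Otherwise start at the largest entry of the lightest column, whose size is at least $2\delta$ by (12). Then move to a strictly larger entry in the same row or column for as long as possible.

Normalize the final entry as the pivot, measuring $a',a_0,\bar a,N,\delta$ in the new units. Then $\delta\le\frac12$, $B\le y$ and $t\le1+N$. By (11) and (10),

$$0<y-\Omega\le\iota(\delta+\vartheta t-1)\,y/s .$$

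It follows that $\frac12\le1-\delta<\vartheta t\le\vartheta+\delta\le\frac32$. Since $2\delta+\vartheta-1\le2\delta\vartheta$, we obtain

$$y-\Omega\le\vartheta\delta_1y/s,\qquad \delta_1:=2\iota\delta\le\tfrac12. \tag{13}$$

We claim that $y\ge\delta_1$. If a move was made, the preceding entry has size at least $\delta$, and hence squared modulus at least $\delta_1$. It is counted in $x$ or in $y$, and $x\le\Omega<y$.

If no move was made, the pivot lies in the lightest column, with $a_0=1$, $t=1+N$ and $\delta=\vartheta N$. Then $\vartheta(1+2N)>1$, so (12) forces $\bar a<\frac12$. Since $\bar a\ge1/d$, we get $y>x>1$. This proves the claim.

Consequently $\delta_1/s\le\frac13$, and (13) gives

$$\Omega\ge\tfrac23y,\qquad t\omega(y-\Omega)\le\tfrac32\delta_1y.$$

We also have $2A+y(x-A)+2\vartheta t\tau\ge\min(1,y)\,\Omega$. If $y\le1$, then (9) gives

$$\mathcal H\le-2\Omega^2-y\Omega+\tfrac32y^2\le-y^2/18<0 .$$

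If $y>1$, then $\Omega>\frac23$, and (9) gives

$$\mathcal H\le-2\Omega^2+\Omega y-\Omega+\tfrac34y\le-\tfrac12\Omega^2+\tfrac18\Omega<0 .$$

Both contradict the second-order condition. ∎

## APPENDIX C: PROOF OF LEMMA 2

### A. Positivity of the Multiplier

We first show that $\Lambda\succeq0$. Fix $v\neq0$. If $\operatorname{rank}Q<L$, use the standard null-vector perturbation $X=uv^{\mathsf H}$, with $u\ne0$ and $Q^{\mathsf H}u=0$. Otherwise $Q$ is invertible, and we take $X=\mathrm iuv^{\mathsf H}$ with $Q^{\mathsf H}u=v$. In both cases $\dot G=0$, so $0\le\mathcal H\le\|u\|^2v^{\mathsf H}\Lambda v$. In particular, no column vanishes.

Take an entry of globally largest size as the pivot, and suppose it is not isolated. Then $\rho_j\le1$ and $0\le\Lambda_{jj}\le1$. The range of $\gamma$ gives

$$p\le\tfrac8{11},\qquad \epsilon\le\tfrac83\iota\le\tfrac43,\qquad 1/\lambda\le\tfrac{11}6,\qquad p\epsilon\le\tfrac{32}{33}.$$

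Put $\alpha=\iota t=\gamma\tau$, $\eta=\epsilon t=p\tau$, $n=x+\alpha$ and $\xi=\sigma\omega-1$.

The Cauchy–Schwarz inequality for $\Lambda$, together with (6), gives $\Lambda_{jj}\ge\rho_j^3/\beta$. In particular $\sigma\ge1/\beta$. For $j\ge2$ we have $1+\rho_j+\rho_j^2\le\frac32\beta$. Hence

$$-S\le y(\sigma-1/\beta)+\tfrac32(y-B). \tag{14}$$

Insert this in (7), and use $\epsilon/2-\iota\le\epsilon/8$, $4y\le s^2$ and $\beta\le s$:

$$s-\omega\le\tfrac\epsilon4\big[s(\sigma-1/\beta)+(y-B)/\beta\big]=\tfrac\epsilon4(\sigma s-1).$$

Thus $0\le\sigma s-1=\xi+\sigma(s-\omega)\le\xi+\frac13(\sigma s-1)$, and so

$$\xi\ge0,\qquad s-\omega\le\tfrac38\epsilon\xi. \tag{15}$$

From $\sigma\beta\ge1$, from $\xi\ge0$, and from (7) with $S\ge-\sigma y$, we obtain respectively

$$B\ge t/\sigma\ge4t^2,\qquad x\ge t\big(1/\sigma-\tfrac{11}6\big),\qquad y\le x+\tfrac{11}6. \tag{16}$$

### B. The Descent Direction

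Take $\theta=\iota$ in (8), so that $v=(1+n)e_1+\epsilon m-r$. Let $Y=\sum D_j|m_j|^2$. Since $Qm=te_1+c-\sigma q$, evaluating (5) at $m$ gives

$$m^{\mathsf H}\Lambda m/\lambda=t(1+A)-A+\|c\|^2-\lambda dE+\epsilon Y .$$

With $\pi_j=\epsilon r_j\operatorname{Re}m_j$, we have

$$v^{\mathsf H}\Lambda v=(1+n)^2\sigma-2(1+n)+\beta+2p(1+n)E+\epsilon^2m^{\mathsf H}\Lambda m-2\sum\rho_j\pi_j .$$

For $j\ge2$, we have $\rho_j(\operatorname{Re}v_j)^2=(\pi_j-\rho_j)^2$ and $-2\rho_j\pi_j-3(\pi_j-\rho_j)^2\le-\frac53\rho_j^2$.

The fraction in (8) is at most $\gamma s(t\tau+E)$. Also $E=\tau\sigma+A-\xi$ and $1+n=\omega-p\tau$, which imply

$$(1+n)^2\sigma+2p(1+n)E+p^2\tau(1+A)-p^2dE=\omega(1+A)-\gamma^2\omega(A-\xi).$$

Collecting terms,

$$\begin{aligned}\mathcal H\le{}&\eta+\alpha y+A(\omega-3)+B(x-\tfrac23)-3n^2\\&+\gamma(A-\xi)(s-\gamma\omega)+p\epsilon^2Y-p\epsilon(A-\|c\|^2).\end{aligned} \tag{17}$$

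Here $\|c\|^2\le A\min\{1,x/(2\iota)\}$. We show that the right side of (17) is negative.

### C. The Case $x\ge1/3$

Since $D_j\le t$ and $E\le t(1+A)$, we have $p\epsilon^2Y\le p^2\eta t(1+A)$. Next,

$$\alpha y+\gamma(A-\xi)(s-\gamma\omega)=\alpha\Omega+\gamma p\omega(A-\xi)+\gamma(s-\omega)(t\tau+E).$$

By (15) and $0\le t\tau+E\le t\omega$, the last term is at most $\frac38\tau\gamma p\omega\xi\le\gamma p\omega\xi$.

Use also $\gamma p\omega\le d/4+\frac8{11}\alpha$ and $\eta\le\frac83\alpha$. With $\Pi=B(x-\frac23)$, (17) gives

$$\mathcal H\le\tfrac14A(5x-7)-3x^2+\Pi+\alpha\big[\tfrac83-5x+\tfrac23\alpha+4.4A+1.42\,t(1+A)\big].$$

This expression is linear in $A\in[0,x]$ and convex in $\alpha\in[0,t/2]$. It is therefore at most the largest of

$$\begin{aligned}V_0&=-\tfrac74x^2+\Pi,\\V_1&=t(\tfrac43-\tfrac52x)+0.88t^2-3x^2+\Pi,\\V_2&=t(\tfrac43-0.3x)+t^2(0.88+0.71x)-\tfrac74x(1+x)+\Pi .\end{aligned}$$

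Suppose $x\le\frac23$. Then (16) gives $t\le\frac23$ and $\Pi\le4t^2(x-\frac23)$. Thus $V_0<0$, and

$$V_1\le(t/2-0.45t^2)+\tfrac{16}9(x-\tfrac13)-3x^2\le0.14-\tfrac13<0 .$$

The resulting bound on $V_2$ increases with $t\in[0,\frac23]$. Hence $V_2\le0.1+0.15x-1.75x^2<0$.

Suppose $x\ge\frac23$. Then $\Pi\le(x+\frac{11}6)(x-\frac23)$, so

$$V_0\le-\tfrac34x^2+\tfrac76x-\tfrac{11}9<0,\qquad V_1\le-2x^2+\tfrac76x-0.34<0 .$$

If $t\le\frac34$, then $V_2\le0.28-0.18x-0.75x^2<0$. Otherwise (16) gives $x>\frac{13}8$, and $V_2\le1+0.13x-0.75x^2<0$.

### D. The Case $x\le1/3$

Now (16) gives $t\le\frac35$. Also $\xi\le\frac13+\frac t2-\frac{11}6t^2\le0.37$. By (15),

$$y\le\Omega+\xi/2\le\tfrac12+\tfrac{25}{12}t-\tfrac{11}{12}t^2\le\tfrac32 .$$

If $t=0$, then (6) forces $A=x=\xi$ and $m=0$. The right side of (17) is then at most $-2x-2x^2+B(x-\frac23)$, which is negative because the pivot is not isolated.

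Assume $t>0$, so that $y>0$. Define

$$\chi=t/y,\quad \zeta=\chi/\sigma,\quad u=1-\zeta,\quad B_0=\zeta y,\quad b=B-B_0,\quad \varpi=y-B/y .$$

By (16), $\zeta\le B/y\le\min(1,y)$, so $u,b,\varpi\ge0$. From $1/\sigma=1+\zeta y\ge1+\zeta^2$ we get $\chi\le\frac12$. From $y(3\zeta-4\zeta^2)\le1$ we get $tu\le\frac14$.

Write $m=\chi(r-e_1)+m_\perp$, where $m_\perp\perp r$ by (6). Put $Z=\|m_\perp\|^2/\lambda$ and

$$A_0=A-Z=x\sigma-t+\chi\tau=\xi-\tau\sigma u .$$

**A lower bound on $A_0$.** The vector $f=\sigma e_1+\chi(r-e_1)$ satisfies

$$r^{\mathsf T}f=1,\qquad \|f\|^2=\sigma(1-tu),\qquad f^{\mathsf T}(\Lambda-\sigma I)f=\chi t(1-tu)+\chi^2b .$$

Thus $f^{\mathsf T}Gf\ge1$, and (5) gives

$$\epsilon\chi^2S\le(1-tu)A_0-tu+\chi^2b/\lambda. \tag{18}$$

Combine this with (14), $tu=\chi(y-B)+\chi b$ and $\sigma-1/\beta\le\sigma^2b$. The terms in $y-B$ are nonnegative in total, so

$$(1-tu)A_0\ge\chi^2b\Big[\frac1\chi-\frac{11}6-\frac43y\sigma^2\Big]\ge\chi^2b\Big[\frac{2}{3\zeta}+\zeta-\frac{11}6\Big]\ge-0.21\chi^2b .$$

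The middle step uses $y\sigma^2=t\sigma/\zeta\le1/(4\zeta)$. Therefore $A_1:=A_0+0.28\chi^2b\ge0$.

**Separating $m_\perp$.** The $D_j$ lie in an interval of length one, so

$$\sum\rho_j(D_j-S/y)^2\le\frac1y\sum_{2\le i<j}\rho_i\rho_j=\frac\varpi2 .$$

The Cauchy–Schwarz inequality then gives $Y\le\chi^2S+\chi\sqrt{2\varpi\lambda Z}+t\lambda Z$. Insert this, (18) and $p\epsilon\|c\|^2\le xA$ into (17). Since $p^2\epsilon^4\lambda=(p\epsilon)^3\le1$,

$$\mathcal H\le\mathcal H_1-\nu Z+\chi\sqrt{2\varpi Z}, \tag{19}$$

where

$$\nu=3-\omega-x-\gamma(s-\gamma\omega)-p^2\eta+p\epsilon,$$

$$\begin{aligned}\mathcal H_1={}&\eta+\alpha y+A_0(\omega+x-3)+B(x-\tfrac23)-3n^2\\&-\alpha\sigma u(s-\gamma\omega)-p\eta u(1+A_0)+\epsilon^2\chi^2b .\end{aligned}$$

**Bounding $\mathcal H_1$.** Let $\psi=2-3\epsilon\chi\ge2-4\chi\ge0$. We have

$$\zeta\eta=B_0(2-\psi)/3,\qquad \gamma\eta=p\alpha,\qquad 3n=3A_0/\sigma+B_0(1+\psi)+3\alpha u.$$

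These identities give

$$\begin{aligned}\mathcal H_1={}&-B_0\psi(n+\tfrac13)+\alpha u(ts+\gamma\xi-3n)\\&-(3-\omega-x+p\eta u+3n/\sigma)A_0+b(x-\tfrac23+\epsilon^2\chi^2).\end{aligned}$$

Since $ts=B_0+tyu$ and $\gamma\xi=\gamma A_0+\alpha\sigma u$, we have $ts+\gamma\xi-3n\le tyu-(3/\sigma-\gamma)A_0$. The total coefficient of $-A_0$ becomes

$$\nu_1=3-\omega-x+p\eta u+3n/\sigma+\alpha u(3/\sigma-\gamma).$$

Using $\tau\le1.1$ and $\alpha u\le\frac18$, we find $0<\nu_1\le(\frac{19}8+3n)/\sigma-2x$. Furthermore,

$$B_0\psi\ge B_0(2-4\chi)=2tu^2+2t\zeta\varpi+2\chi^2b/\sigma .$$

Substitute $A_0=A_1-0.28\chi^2b$. Since $4\chi^2\le1$ and $n\ge x$, the terms containing $b$ total at most

$$\chi^2b\big[-(2n+\tfrac23)/\sigma+0.28\nu_1+4x-\tfrac89\big]\le\chi^2b\,(2.28x-\tfrac89)\le0 .$$

We also have $\alpha y\le0.45$ and $u^2/4+\zeta\varpi\ge\zeta\varpi/y$. The latter is clear for $y\ge1$. For $y<1$, it follows from $\zeta\varpi(1-y)/y\le(y-\zeta)(1-y)\le u^2/4$. Consequently,

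$$\mathcal H_1\le-(2n+\tfrac23)\chi^2\varpi/\sigma-tu^2/20-\nu_1A_1 .$$

Put $\nu_0=\sigma/(4n+\frac43)$. The arithmetic–geometric mean inequality in (19) gives

$$\mathcal H\le-tu^2/20-\nu_1A_1-(\nu-\nu_0)Z. \tag{20}$$

**Showing $\nu>\nu_0$.** By (15), $\gamma(s-\omega)\le\frac38p\iota\xi\le0.051$. Also

$$\eta+p^2\eta-p\epsilon\le\epsilon(0.6\gamma^2+0.2p)\le0.3\gamma p+0.2p\epsilon\le0.269.$$

Together with $\gamma p\omega\le d/4+\frac8{11}\alpha$, these bounds give

$$\nu\ge1.43-\tfrac94x-\tfrac{19}{11}\alpha .$$

On the other hand, $\sigma\le1-2\alpha$ and convexity of $1/(4x+\frac43)$ give

$$\nu_0\le(1-2\alpha)(\tfrac34-\tfrac98x).$$

The difference of the two bounds is affine in each of $x\in[0,\frac13]$ and $\alpha\in[0,0.3]$. It exceeds $0.01$ at all four corners, so $\nu>\nu_0$.

Thus the right side of (20) is negative unless $u=A_1=Z=0$. In that case $B_0=y$, so $b=0$ and $A=A_0=0$. All $\kappa_l$ are positive, so $x=0$. But then $A_0=-t(1-\chi/\lambda)<0$, a contradiction. Hence $\mathcal H<0$, and the pivot must be isolated. ∎

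## APPENDIX D: PROOF OF LEMMA 3

Since $\gamma<3/11$, we can choose $\kappa$ with

$$\frac{8\gamma}{3(1-\gamma)}<\kappa<\min(4\gamma,1).$$

Put $b=\sqrt{1-\kappa/(4\gamma)}$, so that $\kappa+4b^2<\frac43$. By scaling, we may assume $R=2(1+b^2)-\kappa/2$. Temporarily set $\kappa_l=\kappa$ for $l=1$ and for $3\le l\le J$, and $\kappa_l=0$ otherwise.

Let $Q$ have upper-left block

$$Q_0=\begin{bmatrix}1&1\\b&-b\end{bmatrix},$$

diagonal entries $z=\sqrt{R/(2-\kappa)}$ in columns $3,\dots,J$, and zeros elsewhere. Then $\Lambda=\frac\kappa2\mathbf 1\mathbf 1^{\mathsf T}\oplus\kappa z^2I$, and $Q$ is stationary.

The cost is invariant under row phases, column phases, and unitary mixing of the rows with $\kappa_l=0$. We show that $\mathcal H$ is positive definite transversally to the orbit of $Q$. By (3), it splits into a form on the upper-left block and a form on the other entries.

On the upper-left block, real and imaginary directions decouple. By symmetry, so do the real directions

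$$\begin{bmatrix}\alpha&\alpha\\\beta&-\beta\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}\alpha&-\alpha\\\beta&\beta\end{bmatrix}.$$

On these, $\mathcal H$ equals respectively

$$8(\alpha+b\beta)^2+8\gamma(\alpha-b\beta)^2-4\kappa\alpha^2,\qquad 8(\alpha+b\beta)^2+2\kappa\beta^2-6\kappa\alpha^2 .$$

Minimizing over $\beta$ gives

$$\Big(\frac{32\gamma}{1+\gamma}-4\kappa\Big)\alpha^2,\qquad \kappa\Big(\frac8{\kappa+4b^2}-6\Big)\alpha^2.$$

Both forms are therefore positive definite. Modulo phases, the only imaginary direction is $\mathrm ie_2e_2^{\mathsf T}$, on which $\mathcal H\ge\kappa/2$.

On the other entries, each $X_{jj}$ with $j\ge3$ contributes $(4-2\kappa)z^2(\operatorname{Re}X_{jj})^2$, and all remaining terms are nonnegative. If the form vanishes, the trace term forces the off-diagonal entries in columns $j\ge3$ to vanish. It also makes each row $l>J$ a multiple of $(1,-1,0,\dots,0)$. The term in $\dot G$ then forces the first two entries of rows $3,\dots,J$ to vanish. The surviving directions are tangent to the orbit.

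The orbit is compact, so $F$ is strictly larger on the boundary of a small tubular neighborhood than on the orbit. This remains true when the zero values of $\kappa_l$ are replaced by small positive ones. The resulting admissible cost has a local minimizer inside that neighborhood. Since $b^2<\frac13$, source 1 dominates both of the first two demixers there. ∎
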